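# Sharp SCI Bounds For Koopman Approximate Point Spectra In $\mathrm{BV}([0,1]^d)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorg bounded the Solvability Complexity Index (SCI) of Koopman approximate point spectral sets in $L^p$, and suggested that his known-modulus bounds extend to $\mathrm{BV}$ under suitable hypotheses. We determine the SCI on $\mathrm{BV}([0,1]^d)$ for general towers of algorithms. The input is a continuous map, given by point evaluations, whose Koopman operator is bounded on $L^1$ and on $\mathrm{BV}$. With a prescribed modulus of continuity $\alpha(t)\ge 9t$, the approximate point spectrum needs exactly three limits. Without a modulus, it needs exactly three limits if $d=1$ and exactly four if $d\ge2$. For $0<\varepsilon<1/3$, the closed approximate point $\varepsilon$-pseudospectrum needs the same number of limits, and the regularized one needs exactly one fewer. Preservation of Lebesgue measure changes none of these numbers. For $d=1$ and the same range of $\varepsilon$, even a uniform Lasota–Yorke inequality for the transfer operator does not allow a verified one-limit computation of the regularized target.

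**Keywords:** Koopman operators · bounded variation · approximate point spectrum · pseudospectra · Solvability Complexity Index

## 1. Introduction

The Koopman operator $\mathcal K_Ff=f\circ F$ [Koo31] attaches a linear operator to a nonlinear map $F$. Its spectrum depends on the space of observables, and so does the difficulty of computing that spectrum from samples of $F$. The SCI [Han11, BCH+15] expresses this difficulty as the least number of successive limits in a convergent procedure.

On $L^2$, Colbrook, Mezić and Stepanenko [CMS24] computed the approximate point spectrum with at most three limits. They excluded one limit for classes of maps of the disc and the interval, and two limits on the discrete state space $\mathbb N$. Reproducing kernel Hilbert spaces are treated in [BCC25].

Sorg considered $L^p$ for $1<p<\infty$ in [Sor25] and the endpoints in [Sor26]. He distinguishes the approximate point spectrum $\sigma_{\rm ap}$, a closed pseudospectrum $C_{{\rm ap},\varepsilon}$ and a regularized one $R_{{\rm ap},\varepsilon}$. For $p<\infty$ and a known modulus of continuity, he proves
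$$R_{{\rm ap},\varepsilon}\in\Sigma_1^G,\qquad \sigma_{\rm ap}\in\Pi_2^G. \tag{1.1}$$
In [Sor25, §6] he suggests that (1.1) persists on $\mathrm{BV}$ under suitable $\mathrm{BV}$-preserving hypotheses, and proposes Lasota–Yorke inequalities [LY73] as a tool. Such inequalities do give convergence of isolated eigenvalues; see [KL99] and, for Koopman operators on Sobolev-type spaces, [Tan26]. However, $\mathrm{BV}$ is not separable, so dense dictionaries are unavailable. We know of no earlier answer to the following question.

> **Q:** How many limits are needed to compute Koopman approximate point spectral sets on $\mathrm{BV}$?

We answer it on $[0,1]^d$ for all three targets and for the $\mathrm{BV}$-bounded maps in all four input classes of [Sor25]. For $0<\varepsilon<1/3$, Theorem 5.7 gives the following exact numbers of limits for general towers, with or without measure preservation.

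| target | modulus $\alpha(t)\ge9t$, any $d$ | no modulus, $d=1$ | no modulus, $d\ge2$ |
|---|:-:|:-:|:-:|
| $R_{{\rm ap},\varepsilon}$ | 2 | 2 | 3 |
| $C_{{\rm ap},\varepsilon}$ | 3 | 3 | 4 |
| $\sigma_{\rm ap}$ | 3 | 3 | 4 |

Both parts of (1.1) therefore fail for measure-preserving $9$-Lipschitz maps, although their Koopman operators have norm at most $9$ on $\mathrm{BV}$. Proposition 5.8 shows that the first part also fails under a uniform Lasota–Yorke inequality.

The upper bounds use compactness of $\mathrm{BV}$ balls in $L^1$. The lower bounds use the fact that an arbitrarily small fold turns one jump of an observable into three, and can thereby destroy an approximate eigenfunction. For $d\ge2$, a fold that has already been sampled can be removed again: we replace it by thin measure-preserving needles that reproduce the samples. This forces the fourth limit.

Coding a predicate in infinitely many blocks follows [BCH+15, CMS24, Sor25], and the passage from towers to Borel classes follows [Col19]. Our folds are the window perturbations of [BT20]. The boundedness criterion in Section 5.1 is of the kind studied in [Kle20].

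## 2. Preliminaries And Definitions

### 2.1. General Algorithms And Towers Of Algorithms

We use the model of [Sor25, §§2–3]. Let $\mathcal X=[0,1]^d$, with the Euclidean metric and Lebesgue measure $\omega$. Inputs form a class $\Omega$ of maps $F:\mathcal X\to\mathcal X$. Outputs lie in the space $\mathcal M_H$ of non-empty compact subsets of $\mathbb C$, with the Hausdorff metric. The exact value $F(\xi)$ may be queried at any point $\xi$.

A *general algorithm* $\Gamma$ assigns to each $F\in\Omega$ a finite set of queries and an output $\Gamma(F)$. It must be *consistent*: an input that gives the same answers to these queries has the same query set and output. A *tower of height $k$* for $\Xi:\Omega\to\mathcal M_H$ is a family of general algorithms with
$$\Xi(F)=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k,\dots,n_1}(F)\qquad(F\in\Omega).$$
The SCI is the least possible height. For $k\ge1$, the class $\Delta^G_{k+1}$ consists of the problems of SCI at most $k$.

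Let $\Gamma_n(F)$ be the value before the last limit is taken. A problem is in $\Sigma_k^G$ if, for some tower of height $k$, the set $\Gamma_n(F)$ always lies in the closed $2^{-n}$-neighbourhood of $\Xi(F)$. The class $\Pi_k^G$ is defined by exchanging these two sets.

### 2.2. Borel Source Predicates

Boldface symbols denote Borel classes in $\mathcal C=\{0,1\}^{\mathbb N}$.

**Lemma 2.1.** *Let $\ell\ge2$. There are sequences $(P_n)$ and $(P_n')$ of $\mathbf\Pi^0_{\ell-1}$ sets with $\bigcup_nP_n\notin\mathbf\Pi^0_\ell$ and $\limsup_nP_n'\notin\mathbf\Sigma^0_{\ell+1}$.*

*Proof.* The first assertion is the strictness of the Borel hierarchy [Kec95, Theorem 22.4].

Every $\mathbf\Sigma^0_\ell$ set is a countable disjoint union of $\mathbf\Pi^0_{\ell-1}$ sets. This is clear for $\ell=1$, reading $\mathbf\Pi^0_0$ as clopen. For $\ell\geq 2$, write the set as $\bigcup_jB_j$ with $B_j\in\mathbf\Pi^0_{\ell-1}$. By induction, partition the complement of $\bigcup_{i<j}B_i$ into $\mathbf\Pi^0_{\ell-2}$ sets, and intersect these with $B_j$.

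Now choose decreasing sets $O_i\in\mathbf\Sigma^0_\ell$ with $\bigcap_iO_i\notin\mathbf\Sigma^0_{\ell+1}$. Partition each $O_i$ in this way and list all the pieces as $(P'_n)$. A point lies in exactly one piece of each $O_i$ that contains it. Hence $\limsup_nP'_n=\bigcap_iO_i$. ∎

## 3. Koopman Framework On $\mathrm{BV}$

### 3.1. The Space And The Input Classes

Let $\mathrm{BV}\subset L^1(\omega)$ be the space of complex functions of bounded variation on $(0,1)^d$, with norm
$$\|f\|=\|f\|_1+|Df|(\mathcal X).$$
The variation measure $|Df|$ gives no mass to $\partial\mathcal X$.

Write points of $\mathcal X$ as $(x,t)$ with $t\in T=[0,1]^{d-1}$, and let $|A|$ be the measure of $A\subset T$. For $d=1$, the set $T$ is one point of measure $1$. We use two standard facts [AFP00, §§3.1 and 3.11].

**(B1)** On any box, the $\mathrm{BV}$ norm is lower semicontinuous in $L^1$, and its closed balls are compact in $L^1$. Each $f\in\mathrm{BV}$ is an $L^1$ limit of functions $f_i$, smooth up to the boundary, with $\|f_i\|\to\|f\|$.

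**(B2)** For almost every $t$, the slice $f_t=f(\cdot,t)$ has bounded variation. For a Borel set $S$ with slices $S_t$,
$$|Df|(S)\ge\int_T|Df_t|(S_t)\,dt.$$
Equality holds if $S$ lies in a hyperplane $\{e\}\times T$.

**Definition 3.1 (Input classes).** Let $\Omega_j$ be the set of continuous $F:\mathcal X\to\mathcal X$ such that $F_\#\omega\le j\omega$ and $\|\mathcal K_F\|_{\mathrm{BV}\to\mathrm{BV}}\le j$. Put $\Omega_{\rm BV}=\bigcup_{j\geq1}\Omega_j$. We write $\Omega^\alpha_{\rm BV}$ for its members with a given modulus of continuity $\alpha$, and $\Omega^m_{\rm BV}$ for those with $F_\#\omega=\omega$. The intersection of these two classes is $\Omega^{\alpha,m}_{\rm BV}$.

The *level* of one of these four classes is
$$\ell=\begin{cases}2,&\text{if }d=1\text{ or a modulus is prescribed},\\3,&\text{otherwise.}\end{cases}$$

**Lemma 3.2 (Stability).** *Let $F_i\in\Omega_j$ converge in $L^1$ to a continuous map $F$, and let $f_i\to f$ in $L^1$. Then $F\in\Omega_j$, and $f_i\circ F_i\to f\circ F$ in $L^1$. If all $F_i$ preserve $\omega$, so does $F$.*

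*Proof.* For Lipschitz $\varphi$ we have $\varphi\circ F_i\to\varphi\circ F$ in $L^1$. This gives the assertions about $F_\#\omega$. Next,
$$\|f_i\circ F_i-f\circ F\|_1\le j\|f_i-\varphi\|_1+\|\varphi\circ F_i-\varphi\circ F\|_1+j\|\varphi-f\|_1,$$
and $\varphi$ can be taken arbitrarily close to $f$. The bound on $\|\mathcal K_F\|$ follows by lower semicontinuity. ∎

### 3.2. Approximate Point Spectral Sets

Put $\nu_F(z)=\inf_{\|f\|=1}\|\mathcal K_Ff-zf\|$. The targets are
$$R_{{\rm ap},\varepsilon}=\overline{\{\nu_F<\varepsilon\}},\qquad C_{{\rm ap},\varepsilon}=\{\nu_F\le\varepsilon\},\qquad\sigma_{\rm ap}=C_{{\rm ap},0}.$$
By [Sor25, Lemma 3.4], which holds on any complex Banach space, they belong to $\mathcal M_H$, with $\varepsilon>0$ for the first. The same lemma gives $R_{{\rm ap},\varepsilon}\subset C_{{\rm ap},\varepsilon}$ and
$$C_{{\rm ap},\varepsilon}=\bigcap_{n\geq1}R_{{\rm ap},\varepsilon+2^{-n}}\qquad(\varepsilon\ge0).\tag{3.1}$$

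## 4. Residual Towers In $\mathrm{BV}$

In place of finite-dimensional trial spaces we use the sets
$$\mathcal S_j=\{f:\ \|f\|\le2,\ \ \|f-g\|_1\ge1/j\text{ whenever }\|g\|\le1\}.$$
By (B1), they are compact in $L^1$ and increase to $\{1<\|f\|\le2\}$.

**Lemma 4.1.** *Fix $\varepsilon>0$ and $z\in\mathbb C$. The sets*
$$\mathcal D_j(z)=\{F\in\Omega_j:\ \|\mathcal K_Ff-zf\|\le\varepsilon\text{ for some }f\in\mathcal S_j\}$$
*are closed under $L^1$ convergence within $C(\mathcal X,\mathcal X)$. They increase to $\{F\in\Omega_{\rm BV}:\nu_F(z)<\varepsilon\}$.*

*Proof.* For closedness, pass to an $L^1$-convergent subsequence of the trial functions, and apply Lemma 3.2 and lower semicontinuity. By scaling, $\nu_F(z)<\varepsilon$ holds exactly when some $f$ with $1<\|f\|\le2$ has residual at most $\varepsilon$. ∎

**Theorem 4.2 (Upper bounds).** *Let $\Omega$ be one of the four classes, with any modulus, and let $\ell$ be its level. For every $\varepsilon>0$,*
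$$R_{{\rm ap},\varepsilon}\in\Sigma^G_\ell,\qquad C_{{\rm ap},\varepsilon},\ \sigma_{\rm ap}\in\Pi^G_{\ell+1}.$$

*Proof.* Fix a dense sequence $(\xi_l)$ in $\mathcal X$. We first decide membership in $\mathcal D=\mathcal D_j(z)$ with $\ell-1$ limits.

**Step 1: level two.** Let test $m$ accept $F$ if some $F_m\in\mathcal D\cap\Omega$ satisfies $|F_m(\xi_l)-F(\xi_l)|\le1/m$ for all $l\le m$. Members of $\mathcal D\cap\Omega$ pass every test.

Suppose that $F\in\Omega$ passes infinitely many tests. If a modulus is prescribed, the corresponding $F_m$ converge uniformly to $F$. If $d=1$, then $F_m=\mathcal K_{F_m}\mathrm{id}$ has variation at most $2j$, and
$$\|F_m-F\|_1\le1/m+(2j+\operatorname{Var}F)\,\eta_m\longrightarrow0,$$
where $\eta_m$ is the largest gap left in $[0,1]$ by $\xi_1,\dots,\xi_m$. In both cases $F\in\mathcal D$ by Lemma 4.1. So the tests are eventually correct.

**Step 2: level three.** The complement of $\mathcal D$ is open in the separable space $C(\mathcal X,\mathcal X)$. It is therefore a countable union of closed uniform balls, with centres $F_i$ and radii $r_i$. Let test $(k,m)$ reject $F$ if, for some $i\le k$,
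$$|F(\xi_l)-F_i(\xi_l)|\le r_i+1/m\qquad\text{for all }l\le m.$$
For large $m$, it rejects exactly when $F$ lies in one of the first $k$ balls. This limiting answer is correct for large $k$.

**Step 3: the towers.** Take increasing finite sets $G_j\subset\mathbb C$ with dense union. Output the point $1$, together with those $z\in G_j$ for which the test for $\mathcal D_j(z)$ accepts. After $\ell-1$ limits we obtain
$$\Gamma_j(F)=\{1\}\cup\{z\in G_j:F\in\mathcal D_j(z)\}.$$
Since $\nu_F(1)=0$, these sets increase to a dense subset of the bounded open set $\{\nu_F<\varepsilon\}$. They converge to $R_{{\rm ap},\varepsilon}$ from inside, which gives $\Sigma^G_\ell$. As in [Sor25], the decreasing intersection (3.1) then gives $\Pi^G_{\ell+1}$. ∎

## 5. Lower Witnesses And The SCI Classification

### 5.1. Tame Maps

Let $\Phi:\mathcal X\to\mathcal X$ be Lipschitz and measure-preserving, and let $|\Phi'|$ be the operator norm of its derivative. The *cost* $c(\Phi)$ is the least $c\ge1$ such that
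$$\int(\varphi\circ\Phi)\,|\Phi'|\,d\omega\le c\int\varphi\,d\omega\qquad\text{for all Borel }\varphi\ge0.$$
An $L$-Lipschitz map with $L\geq1$ has cost at most $L$. We call $\Phi$ *tame* if $c(\Phi)\le c_0:=4^5$. It is *carried by* a Borel set $S$ if $\Phi(S)\subset S$ and $\Phi$ is the identity off $S$.

**Lemma 5.1.** *For Lipschitz measure-preserving maps the following hold.*

1. *$c(\Phi\circ\Psi)\le c(\Phi)c(\Psi)$. If finitely many maps have pairwise disjoint carriers, the cost of their composite is at most the largest of their costs.*
2. *$\|f\circ\Phi\|\le c(\Phi)\|f\|$ for $f\in\mathrm{BV}$.*
3. *If $\Phi$ is tame and carried by $[0,1]\times A$, and $f\in\mathrm{BV}$ depends only on $x$, then $\|f\circ\Phi-f\|\le(c_0+1)|A|\,\|f\|$. This also holds for uniform limits of such maps.*

*Proof.* Preimages of null sets are null, so the chain rule holds almost everywhere. It gives the product bound, and it gives (2) for smooth $f$.

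If $S$ carries $\Phi$, then applying the definition of cost to $\mathbf 1_S\varphi$ gives
$$\int_S(\varphi\circ\Phi)|\Phi'|\le c(\Phi)\int_S\varphi.$$
This proves the rest of (1). For smooth $f=f(x)$, take $S=[0,1]\times A$ and $\varphi=|\nabla f|$. Since $f\circ\Phi-f$ vanishes off $S$, its norm is at most $2\int_S|f|+(c_0+1)\int_S|\nabla f|$, which gives (3). General $f$ and uniform limits are handled by (B1) and Lemma 3.2. ∎

### 5.2. A Single Block

Let $Z$ be the piecewise affine map of $[0,1]$ with vertices $(0,0)$, $(\frac13,1)$, $(\frac23,0)$, $(1,1)$. It preserves Lebesgue measure. For a compact interval $I$, let $Z_I$ be its affine copy on $I$, extended by the identity.

The *fold at $e$ of radius $\delta$* is $Z_{[e-\delta,e+\delta]}$, and radius $0$ means the identity. For $\delta>0$, the fold sends $e$ and $e\pm2\delta/3$ to $e$, and it is strictly monotone near each of these points. Let $\psi:T\to T$ apply $Z\circ Z$ in every coordinate.

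Fix a parameter $0\le\theta<1/3$ and put
$$\chi_k=\lfloor k\theta/2\rfloor-\lfloor(k-1)\theta/2\rfloor\in\{0,1\}.$$
Only the closed pseudospectrum will require $\theta>0$.

A *block* is a compact interval $J\subset[0,1]$ together with a *depth* $n\ge1$. We attach the following objects to it.

- The set $E_k$ consists of the $2\cdot3^{k-1}$ points of $J$ at relative positions $i3^{-k}$ with $3\nmid i$. The map $Z_J$ sends $E_{k+1}$ three-to-one onto $E_k$.
- The set $E=E_1\cup\dots\cup E_n$ cuts $J$ into *coarse cells* of length $h$. The set $E\cup E_{n+1}$ cuts it into *fine cells* of length $h/3$. Put $\rho=h/9$.
- For $1\le k\le n$, a *site of order $k$* is a point of $E_{k+1}$ in the middle third of $J$. The map $Z_J$ sends these sites bijectively onto $E_k$. The closed $\rho$-neighbourhoods of all sites are disjoint and lie in the open middle third.
- A site of order $k$ is *free* if $\chi_k=0$. Let $N$ be the union of the open $\rho$-neighbourhoods of the free sites.

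Let $W$ act as $Z_I$ on every fine cell $I$ of the two outer thirds, as the fold of radius $\rho$ at every site that is not free, and as the identity elsewhere. Define
$$H(x,t)=\bigl(Z_J(W(x)),\psi(t)\bigr).$$
This is a measure-preserving $9$-Lipschitz map of $J\times T$.

**Definition 5.2.** Let $A\subset T$ be a Borel set, called the *exceptional set*.

- A map $\Phi$ is *live* if it is a uniform limit of tame maps carried by $N\times A$.
- A map $\Phi$ is *dead* if it is tame and carried by $N\times T$, and for each $t\notin A$ it acts on $J\times\{t\}$ by folds at all free sites, with radii in $(0,\rho)$.

The identity is live. Put
$$\|f\|_J=\|f\|_{L^1(J\times T)}+|Df|(\operatorname{int}J\times T),\qquad\mathbb A=\{2\le|z|\le4\}.$$

**Proposition 5.3 (Block estimates).** *There are $\kappa,\gamma>0$, depending only on $J,n,\theta,d$, with the following property. Let $F\in\Omega^m_{\rm BV}$ equal $H\circ\Phi$ on $J\times T$, where $\Phi$ is live or dead with $|A|\le\kappa$. Let $z\in\mathbb A$ and $f\in\mathrm{BV}$.*

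1. *If $\Phi$ is dead, then $\|\mathcal K_Ff-zf\|_J\ge\frac13\|f\|_J$.*
2. *If $\Phi$ is live, then $\|\mathcal K_Ff-zf\|_J\ge(\theta+\gamma)\|f\|_J$.*
3. *If $\Phi$ is live, then $\nu_F(3)\le\theta+11/n$.*

*Proof.* Write $r=|z|$, $u=f\circ F$ and $g=u-zf$. Put
$$U=(\operatorname{int}J\setminus E)\times T,\qquad q(f)=\|f\|_{L^1(J\times T)}+|Df|(U).$$

**Step 1: removing the exceptional lines.** On an open coarse cell $I$, the moduli of the two end values of $f_t$ add up to at most $|Df_t|(I)+\frac2h\int_I|f_t|$. By (B2), every Borel set $S\subset T$ therefore satisfies
$$|Df|(E\times S)\le|Df|(U)+\tfrac2h\|f\|_{L^1(J\times S)}.\tag{5.1}$$
Taking $S=T$ gives
$$\|f\|_J\le(2+2/h)\,q(f).\tag{5.2}$$

Put $T_1=T\setminus\bigcup_{i=0}^n\psi^i(A)$ and $T_{k+1}=\psi^{-1}(T_k)$. These sets are Borel because $\psi$ is piecewise affine, and $T_1,\dots,T_{n+1}$ are disjoint from $A$. The set $S=\bigcup_{k\le n}(T\setminus T_k)$ has measure at most $n(n+1)9^{n(d-1)}\kappa$.

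The quantity $q(f)$ is the sum of the $\mathrm{BV}$ norms of $f$ on finitely many boxes. So $\{q\le1\}$ is relatively compact in $L^1(J\times T)$, and hence uniformly integrable. For small $\kappa$, independent of $f$, the last term of (5.1) is thus at most $q(f)$. Define
$$m_k=|Df|(E_k\times T_k)\quad(1\le k\le n),\qquad m_0=m_{n+1}=0,\qquad M=\sum_km_k.$$
Then
$$\|f\|_J\le q(f)+M+|Df|(E\times S)\le M+3q(f).\tag{5.3}$$

**Step 2: jumps on the grid.** For $t\notin A$ we have $F(x,t)=(G_t(x),\psi(t))$ on the block, where $G_t$ is piecewise affine with non-zero slopes. Thus $u_t=f_{\psi(t)}\circ G_t$.

Let $1\le k\le n$ and $e\in E_{k+1}$. The map $G_t$ is strictly monotone near $e$, and $G_t(e)=Z_J(e)$. So the jump of $u_t$ at $e$ has the same modulus as the jump of $f_{\psi(t)}$ at $Z_J(e)$. At the points of $E_1$, the map $G_t$ has strict local extrema, so $u_t$ does not jump there. Since $\psi$ preserves measure, (B2) gives
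$$|Du|(E_{k+1}\times T_{k+1})=3m_k\qquad(0\le k\le n).\tag{5.4}$$
Consequently $|Dg|(E_{k+1}\times T_{k+1})\ge|3m_k-rm_{k+1}|$ for $0\le k<n$.

**Step 3: variation off the grid.** Let $\chi'_k=\chi_k$ if $\Phi$ is live, and $\chi'_k=1$ if it is dead. We bound $|Du|$ from below on three disjoint parts of $U$.

- *Open fine cells in the outer thirds.* The interior of each box $(\text{coarse cell})\times T$ is the image of $6\cdot9^{d-1}$ disjoint open boxes in this part. On each of them $F$ is a similarity of ratio $9$, so pulling back multiplies variation by $9^{1-d}$. The contribution is at least $6|Df|(U)$.
- *The set $E_{n+1}\times T$.* By (5.4), it contributes at least $3m_n$.
- *Open fine cells in the middle third.* Let $\chi'_k=1$ and $t\in T_{k+1}$. Every site $e$ of order $k$ then has a fold of some radius $\delta>0$. At $e\pm2\delta/3$, the slice $u_t$ has jumps of the same modulus as that of $f_{\psi(t)}$ at $Z_J(e)$. By (B2), the contribution is at least $2\sum_k\chi'_km_k$.

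It follows that
$$|Dg|(U)\ge(6-r)|Df|(U)+3m_n+2\sum_k\chi'_km_k.$$
Measure preservation gives $\|g\|_{L^1(J\times T)}\ge(r-1)\|f\|_{L^1(J\times T)}$. Adding these bounds to Step 2 and using $2\le r\le4$, we obtain
$$\|g\|_J\ge q(f)+\sum_{k=0}^n|3m_k-rm_{k+1}|+2\sum_{k=1}^n\chi'_km_k.\tag{5.5}$$
If $\Phi$ is dead, the right side is at least $q(f)+2M$. With (5.3), this proves (1).

**Step 4: the live lower bound.** Let $\{\cdot\}$ denote the fractional part. Put $\phi_k=\frac23\{k\theta/2\}$ if $r\le3$, and $\phi_k=\frac23\{k\theta/2\}-1$ if $r>3$. Then
$$|\phi_k|\le1,\qquad(3-r)\phi_k\ge0,\qquad3(\phi_k-\phi_{k-1})=\theta-2\chi_k.$$
Hence
$$\sum_{k=0}^n|3m_k-rm_{k+1}|\ge\sum_{k=0}^n\phi_k(3m_k-rm_{k+1})=\sum_{k=1}^n(3\phi_k-r\phi_{k-1})m_k\ge\sum_{k=1}^n(\theta-2\chi_k)m_k.$$
By (5.5) and (5.3),
$$\|g\|_J\ge q(f)+\theta M\ge\theta\|f\|_J+(1-3\theta)q(f).$$
Now (5.2) proves (2), with $\gamma=(1-3\theta)/(2+2/h)$.

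**Step 5: a trial function.** We define step functions of $x$ that vanish off $J$. Let $v_1$ be the indicator of the middle third. Let $v_{k+1}$ equal $v_k\circ Z_J$ on the outer thirds and $(-1)^{\chi_k}v_k\circ Z_J$ on the middle third. By induction, $|v_k|\le1$ and $v_k$ vanishes near $\partial J$. Its jumps have modulus $1$ and occur exactly at $E_k$.

For $k\le n$, put $w_k=v_k\circ Z_J\circ W-v_{k+1}$. The function $v_k\circ Z_J$ jumps only at $E_{k+1}$, so only the folds at sites of order $k$ affect it. If $\chi_k=0$, then $w_k=0$ almost everywhere. If $\chi_k=1$, the fold at such a site replaces a jump $b$ by jumps $b,-b,b$, and the middle one equals the jump of $v_{k+1}$. In both cases
$$|w_k|\le2,\qquad\operatorname{Var}w_k=4\chi_k3^{k-1}.$$

Take $f=\sum_{k=1}^n3^{-k}v_k$, so that $\|f\|\ge2n/3$, and put $f^\sharp=f\circ Z_J\circ W$. Then
$$f^\sharp-3f=3^{-n}v_{n+1}-v_1+\sum_{k=1}^n3^{-k}w_k.$$
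This function is bounded by $2$. Its variation is at most $4+\frac43\sum_{k\le n}\chi_k\le4+2n\theta/3$.

Since $F$ preserves $\omega$ and maps $J\times T$ into itself, $\mathcal K_Ff$ vanishes almost everywhere off the block. Hence $\mathcal K_Ff=f^\sharp\circ\Phi$. Decrease $\kappa$ so that $(c_0+1)\kappa\|f^\sharp\|\le1$. Lemma 5.1(3) then gives $\|\mathcal K_Ff-3f\|\le7+2n\theta/3$, which proves (3). ∎

### 5.3. Infinitely Many Blocks

Give $J_n=[2^{-n},2^{1-n}]$ depth $n$, and index its objects by $n$. Suppose each block has a live or dead map $\Phi_n$, with exceptional set of measure at most $\kappa_n$ and with $\|\Phi_n-\mathrm{id}\|_\infty\le2^{-n}$. The *assembled map* is
$$F=H_n\circ\Phi_n\ \text{ on }J_n\times T,\qquad F(0,t)=(0,\psi(t)).$$

**Proposition 5.4.** *An assembled map belongs to $\Omega^m_{\rm BV}$ and has the following properties.*

1. *If all blocks are dead, then $\nu_F\ge1/3$ on $\mathbb A$.*
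2. *If only finitely many blocks are live, then $\nu_F>\theta$ on $\mathbb A$.*
3. *If block $n$ is live, then $\nu_F(3)\le\theta+11/n$.*

*Proof.* The maps $H_n$ glue to a measure-preserving $9$-Lipschitz map. The maps $\Phi_n$ glue to a uniform limit of tame maps: approximate the first finitely many $\Phi_n$ by tame maps, use the identity on the other blocks, and apply Lemma 5.1(1). By Lemmas 5.1(2) and 3.2, $F\in\Omega^m_{\rm BV}$ and $\|\mathcal K_F\|\le9c_0$.

The norm splits as
$$\|f\|=\sum_{n\ge1}\|f\|_{J_n}+\sum_{n\ge1}|Df|(Y_n),\qquad Y_n=\{2^{-n}\}\times T.$$
Near $Y_n$, the map $F$ is the product of $\psi$ and an increasing map that fixes $2^{-n}$. Thus $|D(f\circ F)|(Y_n)=|Df|(Y_n)$. For $z\in\mathbb A$ this gives $|D(\mathcal K_Ff-zf)|(Y_n)\ge|Df|(Y_n)$. Summing the estimates of Proposition 5.3 proves (1) and (2). Assertion (3) is Proposition 5.3(3). ∎

### 5.4. Interpolation By Needles

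The next lemma is where $d\ge2$ enters. Its cost bound depends neither on the number of points nor on how thin the box is.

**Lemma 5.5.** *Let $d\ge2$, let $B\subset\mathcal X$ be an open box, and let $L$ be a line parallel to the $x$-axis. Let $P\subset B\cap L$ be finite, and let $\pi:P\to B\cap L$ be at most three-to-one. Then some tame map carried by $B$ agrees with $\pi$ on $P$.*

*Proof.* **Step 1: one needle.** Let $y\ne y'$ be points of $B$, and let $\eta>0$ be small. Choose $0<\lambda\le1/3$ so that $b_0=|y-y'|/(1-\lambda)$ satisfies $4\lambda b_0\le\eta$. Take Cartesian coordinates $(s,v)\in\mathbb R\times\mathbb R^{d-1}$ in which $y=(\lambda b_0,0)$ and $y'=(b_0,0)$.

Put $b(v)=b_0(1-|v|/\eta)_+$. On the cone $0<s<b(v)$ define $\Phi(s,v)=(\phi(s,v),v)$, where
$$\phi(s,v)=\begin{cases}s/\lambda,&s\le\lambda b(v),\\2b(v)-s/\lambda,&\lambda b(v)\le s\le2\lambda b(v),\\\dfrac{s-2\lambda b(v)}{1-2\lambda},&s\ge2\lambda b(v).\end{cases}$$
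Extend $\Phi$ by the identity. This map is Lipschitz, sends $y$ to $y'$, and fixes $y'$. It is carried by the closed cone, which lies within $2\eta$ of the segment $[y,y']$.

Each of the three branches covers $(0,b(v))$. Their reciprocal absolute slopes are $\lambda$, $\lambda$ and $1-2\lambda$, which sum to $1$. So $\Phi$ preserves measure.

We have $|\Phi'|\le|\partial_s\phi|+|\nabla_v\phi|$. On the three branches, the ratio $|\nabla_v\phi|/|\partial_s\phi|$ equals $0$, $2\lambda b_0/\eta$ and $2\lambda b_0/\eta$. Changing variables on each branch gives
$$c(\Phi)\le3+4\lambda b_0/\eta\le4.$$

**Step 2: five rounds.** Let $e_2$ be the second coordinate vector of $\mathcal X$. Choose distinct small numbers $\tau_y>0$ for $y\in P$, and move the points of $P$ as follows.

- Round 1 sends $y$ to $y+\tau_ye_2$.
- Round 2 sends $y+\tau_ye_2$ to $\pi(y)+\tau_ye_2$.
- At most three points now lie above each point of $\pi(P)$. Each of rounds 3, 4 and 5 sends the lowest remaining one down to $L$.

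Within a round, the segments travelled are pairwise disjoint and lie in $B$. A point that is not being moved can lie on one of them only at its terminal point, which the needle fixes. For small $\eta$, each round is therefore performed by needles with disjoint carriers in $B$. By Lemma 5.1(1), each round costs at most $4$, and their composite costs at most $4^5$. ∎

### 5.5. Finite-Information Realizations

Two obstacles are recorded in [Sor25, Appendix A]. General algorithms need not be Baire measurable, and a continuous map cannot be altered while its values on a dense set stay fixed. In part (2) below we avoid both by constructing the inputs after the algorithms are given, and by fixing only finitely many values at each stage.

**Theorem 5.6.** *Fix $0\le\theta<1/3$ and sets $P_n\subset\mathcal C$. In each case below there are assembled maps $F_a$, $a\in\mathcal C$, whose $n$th block is live for $a\in P_n$ and dead otherwise, and which have the stated further property.*

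1. *The sets $P_n$ are closed. Then all $F_a$ are $9$-Lipschitz, and $a\mapsto\Gamma(F_a)$ is locally constant for every general algorithm $\Gamma$.*
2. *The sets $P_n$ are $G_\delta$, $d\ge2$, and general algorithms $\Gamma_1,\Gamma_2,\dots$ on $\Omega^m_{\rm BV}$ are given. Then every map $a\mapsto\Gamma_i(F_a)$ is locally constant.*

*Proof.* **Step 1: closed sets.** Give $\mathcal C$ its usual ultrametric, bounded by $1$, and put $\operatorname{dist}(a,\emptyset)=1$. Let $\Phi_n$ fold at every free site of block $n$, on every line, with radius
$$\delta_n(a)=\tfrac12\rho_n\operatorname{dist}(a,P_n).$$
With empty exceptional set, this map is live for $a\in P_n$ and dead otherwise. The map $F_a$ is the product of $\psi$ and an interval map with slopes $\pm3$ and $\pm9$, so it is $9$-Lipschitz.

The function $\delta_n$ is continuous, and it is locally constant off $P_n$. Each point of $J_n$ is fixed by all sufficiently small folds at the sites. Hence $a\mapsto F_a(\xi)$ is locally constant for every $\xi\in\mathcal X$. Consistency proves (1).

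**Step 2: states of a block.** Let $d\ge2$, fix a block, and omit its index. A *state* is a triple $(A,\Psi,\delta)$, where

- $A\subset T$ is compact, contains $\partial T$, and has $|A|<\kappa$;
- $\Psi$ is tame and carried by $N\times A$;
- $0<\delta\le\rho/2$.

The initial state is $(\partial T,\mathrm{id},\rho/2)$.

Let $\Theta$ fold the line over $t$ at all free sites, with radius $\min\{\delta,\operatorname{dist}(t,A)\}$. This map is measure-preserving, $5$-Lipschitz and carried by $N\times(T\setminus A)$. The *map of the state*, $\Phi=\Psi\circ\Theta$, is therefore dead with exceptional set $A$. It satisfies $\|\Phi-\Psi\|_\infty\le2\delta$.

**Step 3: renewal.** Given a finite set $Q\subset\mathcal X$, we construct a new state whose map agrees with $\Phi$ on $Q$.

Consider the finitely many $t\notin A$ that occur as $T$-coordinates of points of $Q$. Around them choose disjoint closed cubes $V_t\subset T\setminus A$, of diameter at most $\delta$ and of total measure less than $\kappa-|A|$. For each such $t$ and each free site $e$, put
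$$B=(e-2\delta,e+2\delta)\times\operatorname{int}V_t.$$
The set $Q\cap B$ lies on the line over $t$, and there $\Phi$ is a fold. By Lemma 5.5, some tame map carried by $B$ agrees with $\Phi$ on $Q\cap B$.

Let $\Psi^+$ be the composite of $\Psi$ and all these maps. Their carriers are disjoint, so $\Psi^+$ is tame. Put $A^+=A\cup\bigcup_tV_t$. The *renewed state* is $(A^+,\Psi^+,\delta/2)$, and we call its map $\Phi^+$.

All points of $Q$ lie over $A^+$, where $\Phi^+=\Psi^+$. Over $A$, both $\Phi$ and $\Phi^+$ equal $\Psi$. In the boxes they agree on $Q$ by construction, and both fix the remaining points of $Q$. Hence $\Phi^+=\Phi$ on $Q$.

The boxes have diameter at most $5\delta$, so $\|\Psi^+-\Psi\|_\infty\le5\delta$. Each renewal halves $\delta$. Under infinitely many renewals, the maps $\Psi$ and $\Phi$ therefore converge uniformly to a common limit. This limit is live. Its exceptional set is the increasing union of the sets $A$, which has measure at most $\kappa$. By disjointness of the carriers, every map obtained from the initial state moves points by at most $5\rho/2$, which is less than the length of the block.

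**Step 4: $G_\delta$ sets.** For each $n$ there is a set $\mathcal W_n$ of non-empty binary words such that $a\in P_n$ exactly when infinitely many prefixes of $a$ lie in $\mathcal W_n$. To see this, write $P_n=\bigcap_iO_i$ with $O_i$ open and decreasing. For a word $s$, count the indices $i\le|s|$ for which $O_i$ contains the cylinder of $s$. Let $\mathcal W_n$ consist of the words whose count exceeds that of their parent.

We attach to every word $s$ a state for each block and a finite set $Q_s$. The empty word receives the initial states and the empty set. For a word $s$ of length $i\geq1$ with parent $s^-$, proceed as follows.

1. Start from the states of $s^-$. Renew, relative to $Q_{s^-}$, every block $n$ with $s\in\mathcal W_n$.
2. Assemble the maps of the resulting states into $F^s\in\Omega^m_{\rm BV}$.
3. Let $Q_s$ consist of $Q_{s^-}$ and the points that $\Gamma_i$ queries on $F^s$.

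Follow the prefixes of $a\in\mathcal C$. If $a\notin P_n$, the map of block $n$ is eventually constant and dead. If $a\in P_n$, it converges to a live map. Let $F_a$ be assembled from these limits.

Let $s$ be the prefix of $a$ of length $i$. All later renewals preserve the values on $Q_s$, so $F_a=F^s$ on $Q_s$. By consistency, $\Gamma_i(F_a)=\Gamma_i(F^s)$, which depends only on $s$. This proves (2). ∎

### 5.6. The Classification

**Theorem 5.7.** *Let $d\ge1$, $0<\varepsilon<1/3$, and $\alpha(t)\ge9t$ for all $t\geq0$. Let $\Omega$ be any of $\Omega_{\rm BV}$, $\Omega^\alpha_{\rm BV}$, $\Omega^m_{\rm BV}$, $\Omega^{\alpha,m}_{\rm BV}$, and let $\ell\in\{2,3\}$ be its level. Then, on $\Omega$,*
$$R_{{\rm ap},\varepsilon}\in\Sigma^G_\ell\setminus\Delta^G_\ell,\qquad C_{{\rm ap},\varepsilon},\ \sigma_{\rm ap}\in\Pi^G_{\ell+1}\setminus\Delta^G_{\ell+1}.$$
*In particular, the three targets have SCI exactly $\ell$, $\ell+1$ and $\ell+1$.*

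*Proof.* The inclusions are Theorem 4.2. Suppose that a target $\Xi$ has a tower of height $k$ on $\Omega$.

**Step 1: Borel complexity.** Given $\theta$ and any sequence of $\mathbf\Pi^0_{\ell-1}$ sets, Theorem 5.6 supplies a family $F_a\in\Omega$ along which all base algorithms of the tower are locally constant. We use part (1) if $\ell=2$, and part (2) with an enumeration of these algorithms if $\ell=3$. The function
$$\beta(a)=\operatorname{dist}(3,\Xi(F_a))$$
is then a $k$-fold iterated limit of continuous functions. Its preimages of open sets are thus in $\mathbf\Sigma^0_{k+1}$ [Kec95, §24].

In both cases below, $\Xi(F_a)$ either contains $3$ or misses $\mathbb A$. So $\beta$ takes no value in $(0,1)$, and
$$\{\beta=0\}\in\mathbf\Sigma^0_{k+1}\cap\mathbf\Pi^0_{k+1}.\tag{5.6}$$

**Step 2: the regularized target.** Take $\theta=0$ and the sets $P_n$ of Lemma 2.1. Insert empty sets at the start, so that $P_n=\emptyset$ for $n\le11/\varepsilon$. If some block is live, then $\nu_{F_a}(3)<\varepsilon$ by Proposition 5.4. Otherwise $\nu_{F_a}\ge1/3>\varepsilon$ on $\mathbb A$. Hence $\{\beta=0\}=\bigcup_nP_n$, and (5.6) forces $k\ge\ell$.

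**Step 3: the other two targets.** Take the sets $P'_n$ of Lemma 2.1. Let $\theta=\varepsilon$ for $C_{{\rm ap},\varepsilon}$, and $\theta=0$ for $\sigma_{\rm ap}$. In both cases $\Xi(F)=\{\nu_F\le\theta\}$. By Proposition 5.4, this set contains $3$ if infinitely many blocks are live, and misses $\mathbb A$ otherwise. Hence $\{\beta=0\}=\limsup_nP'_n$, and (5.6) forces $k\ge\ell+1$. ∎

### 5.7. A Witness With A Uniform Lasota–Yorke Inequality

Let $d=1$, and let $\mathcal P_F$ be the transfer operator of $F$ with respect to Lebesgue measure. Let $\mathcal L$ be the class of continuous measure-preserving maps that have finitely many affine pieces, satisfy $3\le|F'|\le9$, and obey
$$\operatorname{Var}(\mathcal P_Ff)\le\tfrac59\operatorname{Var}f\qquad(f\in\mathrm{BV}).$$
This is a Lasota–Yorke inequality with a known constant and no lower-order term.

**Proposition 5.8.** *For $0<\varepsilon<1/3$, we have $R_{{\rm ap},\varepsilon}\notin\Sigma^G_1$ on $\mathcal L$.*

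*Proof.* Use the single block $J=[0,1]$, with $\theta=0$ and depth $n>11/\varepsilon$. For $0\le\delta<\rho$, let $F_\delta=H\circ\Phi$, where $\Phi$ folds at all sites with radius $\delta$.

**Step 1: $F_\delta\in\mathcal L$.** We have $F_\delta=Z\circ V$, where $V$ acts as $Z_I$ on finitely many non-overlapping intervals $I$ and as the identity elsewhere. The three inverse branches of $Z$ have non-overlapping ranges, so $\operatorname{Var}(\mathcal P_Zf)\le\frac13\operatorname{Var}f$.

Next, $\mathcal P_Vf=\frac13\sum_{i=1}^3f\circ\beta_i$, where $\beta_i$ is the $i$th inverse branch on each $I$ and the identity elsewhere. The maps $\beta_1$ and $\beta_3$ are increasing, so they do not increase variation. With its jumps filled in, $\beta_2$ traverses the middle third of each $I$ three times and everything else once. It multiplies variation by at most $3$.

Thus $\operatorname{Var}(\mathcal P_Vf)\le\frac53\operatorname{Var}f$. Since $\mathcal P_{F_\delta}=\mathcal P_Z\mathcal P_V$, we get $F_\delta\in\mathcal L$.

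**Step 2: no verification.** By Proposition 5.3, the target contains $3$ for $\delta=0$ and misses $\mathbb A$ for $\delta>0$. Suppose $(\Gamma_j)$ is a $\Sigma_1^G$ tower. For some $j\ge2$, the set $\Gamma_j(F_0)$ has a point within $1/2$ of $3$.

For small $\delta>0$, the maps $F_\delta$ and $F_0$ agree at all points queried on $F_0$. Hence $\Gamma_j(F_\delta)=\Gamma_j(F_0)$. The target for $F_\delta$ must then have a point within $3/4$ of $3$, a contradiction. ∎

## 6. Conclusion And Outlook

Compact trial sets give towers of finite height on $\mathrm{BV}([0,1]^d)$, although the space is not separable. Under the hypotheses of Theorem 5.7 these towers are optimal. For $R_{{\rm ap},\varepsilon}$ and $\sigma_{\rm ap}$ they have one more limit than the $L^p$ towers of [Sor25]. The exceptions are the no-modulus classes in dimension one, where a bound on the variation of $F$ does the work of a modulus.

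The following questions are not decided here.

- **Uniformly mixing maps.** Proposition 5.8 concerns only the first bound in (1.1), and the witnesses for Theorem 5.7 have infinitely many invariant blocks. A uniform Lasota–Yorke inequality might still give $\sigma_{\rm ap}\in\Pi^G_2$.
- **Other parameters.** The upper bounds hold for all $\varepsilon>0$ and all moduli. The constants $1/3$ and $9$ in the lower bounds come from the construction and have not been optimized.
- **Arithmetic towers.** The lower bounds apply to arithmetic towers as well. The upper bounds are proved only for general towers.
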